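# Single-Timescale Moving Averages for Learning Vector Quantizers with a Jointly Trained Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-quantized networks commonly learn their codebook by exponential moving averages (EMA): each code is a running sum of encoder outputs divided by a running usage frequency. The step size of a code is thus governed by a random estimate that can vanish, while the encoder keeps changing the distribution being quantized. Convergence rates for such center-specific step sizes were left open even for a frozen encoder. We treat the encoder, the code sums and the usage frequencies as a unified parameter on one timescale, an idea from learning in mean field games. With one sample per step, we prove that the unmodified EMA rule reaches expected gradient norm $\varepsilon$ after $\widetilde O(\varepsilon^{-4})$ steps. This exponent is optimal for the joint problem. The bound is dimension-free and needs no density, no separation between codes, and no lower bound on usage. We also obtain a rate for online $k$-means on every bounded distribution and a tracking bound under arbitrary encoder updates.

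## 1 Introduction

Vector quantization replaces a continuous representation by the nearest of $k$ codes. It underlies $k$-means, deep clustering (Yang et al., 2017) and discrete autoencoders. A standard way to learn the codes is the EMA rule of van den Oord et al. (2017, Appendix A.1), run alongside gradient training of the encoder. The rule estimates how often each code is used and gives rarely used codes larger steps.

Existing theory does not cover this rule, for three reasons. 1) Global results for center-specific step sizes are *asymptotic*. Dasgupta et al. (2022) leave the question of rates open, and point out that count-based steps may produce rare but large jumps. 2) Known rates rely on *additional stabilization or structure*, such as a common step size, a penalty on small cluster weights, or a margin condition. 3) These analyses *freeze the encoder*, although its motion is a suspected cause of codebook failure (Lu et al., 2026a,b).

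Our starting point is the work of Zhang, Chen and Di (2025) on mean field games. They update a value function and a population estimate with the same sample and step size, and analyze the pair as one parameter. The usage vector of an EMA codebook obeys exactly their population recursion, which suggests the same treatment here.

Two questions then arise. 1) Their joint descent requires weak coupling, whereas cell masses here can be discontinuous in the parameter. What takes the place of weak coupling? 2) The usage can be far below the true cell mass. How can we control the resulting jumps without clipping them?

**Main results.**

- We prove that EMA codebook learning, jointly with SGD on the encoder and at the same step size, has sample complexity $\widetilde O(\varepsilon^{-4})$ (Theorem 2 and Corollary 1). To our knowledge, this is the first finite-time guarantee for the rule.
- With a frozen encoder, we obtain the rate $\widetilde O(T^{-1/4})$ for every bounded distribution (Corollary 2). This answers the rate question of Dasgupta et al. for EMA step sizes, without their density and nondegeneracy assumptions.
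- We bound the tracking error under any encoder update of bounded speed, and treat mini-batches (Section 4).

**Related work.** The table lists the closest results.

| Reference | Step size of a code | Trained encoder | Condition | Guarantee |
|---|---|---|---|---|
| MacQueen (1967) | inverse count | no | density, compact convex support | cost converges |
| Tang and Monteleoni (2017) | common, deterministic | no | finite data, no ties at stationary points | instance-dependent $O(1/T)$ in cost |
| Karimi et al. (2019) | online EM | no | soft labels, penalized weights | $\widetilde O(T^{-1/4})$ |
| Dasgupta et al. (2022) | from estimated mass | no | density, nondegenerate stationary set | asymptotic stationarity |
| This paper | unmodified EMA | yes | bounded smooth encoder | $\widetilde O(T^{-1/4})$ |

Chazal et al. (2020) give local rates under a margin condition. Lu et al. (2026a,b) give asymptotic ODE arguments for a fixed distribution. Stochastic approximation on running sums is the viewpoint of online EM (Cappé and Moulines, 2009). Our quadratic upper bound extends the one used by MacQueen and by Dasgupta et al.

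We also borrow the telescoping argument for strongly convex online learning (Hazan et al., 2007), Rademacher–Menshov chaining, Lindley's queueing recursion, and the kinetic-energy potential from analyses of momentum.

**Notation.** Subscripts denote times and superscripts denote codes. We write $|\cdot|$ for Euclidean and operator norms, and $\mathbb E_t$ for expectation given the history before step $t$. Intervals $[s,t)$ consist of integers. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

## 2 Moving-average codebooks as a unified stochastic approximation

### 2.1 Online learning of vector quantizers

An encoder maps a random input $x$ to $z_\theta(x)\in\mathcal Z\subset\mathbb R^d$. For a codebook $w=(w^1,\dots,w^k)$ and $\xi=(\theta;w)$, the objective is
$$F(\xi)=\mathcal L(\theta)+\tfrac12\,\mathbb E\min_i|z_\theta(x)-w^i|^2,$$
where $\mathcal L$ is a task loss. Let $I(x)$ index the nearest code, with ties going to the smallest index. Define
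$$P^i=\Pr(I(x)=i),\qquad g^i=\mathbb E\big[(w^i-z_\theta(x))\mathbf 1\{I(x)=i\}\big],$$
$$h=\nabla\mathcal L(\theta)+\mathbb E\big[\partial_\theta z_\theta(x)^{\top}(z_\theta(x)-w^{I(x)})\big].$$
Thus $g^i=P^i(w^i-c^i)$, where $c^i$ is the centroid of cell $i$. The vector $\mathfrak g=(h;g^1;\dots;g^k)$ is defined everywhere. It equals $\nabla F$ wherever $F$ is differentiable, in particular when ties have probability zero.

### 2.2 The unified update

**Algorithm 1 (EMA codebook with a jointly trained encoder).** Take $\theta_0$, codes $w_0^i\in\mathcal Z$, a probability vector $p_0$ with positive entries, and $m^i_0=p^i_0w^i_0$. For $t=0,\dots,T-1$:

1. Draw a fresh $x_t$. Set $z_t=z_{\theta_t}(x_t)$ and $e^i_t=\mathbf 1\{I(x_t)=i\}$, and compute an estimate $\hat h_t$ of $h_t$.
2. Update
$$\theta_{t+1}=\theta_t-\gamma\hat h_t,\quad m^i_{t+1}=m^i_t-\alpha(m^i_t-e^i_tz_t),\quad p^i_{t+1}=p^i_t-\alpha(p^i_t-e^i_t).$$
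3. Set $w^i_{t+1}=m^i_{t+1}/p^i_{t+1}$.

For $\gamma=\alpha$, this is a single stochastic approximation on $(\theta;m;p)$. Eliminating $m$ gives
$$w^i_{t+1}=w^i_t-\frac{\hat g^i_t}{n^i_t},\qquad \hat g^i_t=e^i_t(w^i_t-z_t),\qquad n^i_t=1+\frac{1-\alpha}{\alpha}p^i_t .$$
We measure stationarity by $R_t\ge0$, where
$$R_t^2=\frac\gamma\alpha|h_t|^2+\sum_i\frac{|g^i_t|^2}{\alpha n^i_t}.$$
Since $\alpha n^i_t\le1$, we have $|\mathfrak g_t|\le R_t$ when $\gamma=\alpha$. Cauchy–Schwarz also gives
$$\sum_iP^i_t|w^i_t-c^i_t|\le\sqrt{1+k\alpha}\;R_t. \tag{1}$$

**Lemma 1 (Descent direction).** *Under the assumptions of Section 3, with $F_t=F(\xi_t)$,*
$$\mathbb E_tF_{t+1}\le F_t-\frac\alpha2R_t^2+2\gamma B^2+2\gamma^2\sigma^2+\sum_i\Big(\frac{P^i_t}{n^i_t}\Big)^2 .$$

**One step is not enough.** If $p_t\approx P_t$, the last term is $O(k\alpha^2)$ and the usual SGD analysis applies. However, a dormant code can suddenly acquire a cell of constant mass. The usage recursion bounds the time average of the last term only by $\widetilde O(k\alpha)$. The resulting bound on $R_t^2$ is $\widetilde O(k)$, however small $\alpha$ is.

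**Usage cancels curvature.** The samples that contribute curvature in the direction of a code also increase its usage. Over a window of steps, these two effects telescope. This cancellation takes the place of weak coupling, and bounds the motion of $\xi_t$ at all timescales up to nearly $1/\alpha$ (Lemma 5).

**Looking back by a random amount.** Zhang et al. (2025), following Zou et al. (2019), compare each iterate with one a fixed period earlier. We use a random look-back length, which grows before a likely jump and is zero at most times (Lemmas 6 and 7). It appears only in the analysis.

## 3 Sample complexity analysis

**Assumption 1 (Bounded smooth model).** The set $\mathcal Z$ is convex, contains the origin, and has diameter at most $1$. The loss $\mathcal L$ is nonnegative with $1$-Lipschitz gradient. For every $x$, the Jacobian $\partial_\theta z_\theta(x)$ has norm at most $1$ and is $1$-Lipschitz in $\theta$.

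**Assumption 2 (Gradient estimates).** We have $|\mathbb E_t\hat h_t-h_t|\le B$ and $\mathbb E_t|\hat h_t-\mathbb E_t\hat h_t|^2\le\sigma^2$.

**Assumption 3 (Step sizes).** We have $0<\gamma\le\alpha\le1/32$ and $\alpha T\ge1$.

**Remark 1.** Any finite constants in Assumption 1 reduce to $1$ by rescaling, so it is not a weak-coupling condition. The estimate $\hat h_t$ may use the same sample $x_t$ as the codebook. The data distribution is arbitrary.

Let $\tau$ be uniform on $[0,T)$ and independent of the run. Define
$$J=\lceil\log_2(1/\alpha)\rceil,\quad H=1+\mathcal L(\theta_0)+\sigma^2,\quad \Delta_1=\frac{H}{\alpha T}+\frac{\gamma B^2}{\alpha},\quad \Delta_2=(k+\sigma^2)\alpha .$$

**Theorem 1 (Progress outside an exceptional event).** *Under Assumptions 1–3, for every $\delta\in(0,1]$ there is an event $\mathcal E_\delta$ of probability at most $\delta$, empty when $\delta\le\alpha$, such that*
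$$\mathbb E\big[R_\tau^2\,;\ \mathcal E_\delta^c\big]\lesssim kJ^{16}\Big(\Delta_1+\frac{\Delta_2}{\delta}\Big).$$

**Theorem 2 (Convergence rate).** *Under Assumptions 1–3,*
$$\mathbb E R_\tau\lesssim J^{9}\sqrt{k\Big(\frac H{\alpha T}+\frac{\gamma B^2}\alpha+(k+\sigma^2)\alpha\Big)} .$$

**Corollary 1 (Single timescale).** *Let $B=0$, $T\ge\max\{k,1024\}$ and $\gamma=\alpha=(kT)^{-1/2}$. Then $\mathbb E|\mathfrak g_\tau|=\widetilde O(H^{1/2}k^{3/4}T^{-1/4})$. Hence $\widetilde O(H^2k^3\varepsilon^{-4})$ samples give $\mathbb E|\mathfrak g_\tau|\le\varepsilon$.*

The exponent of $\varepsilon$ is optimal. With $z_\theta\equiv0$, the problem contains smooth nonconvex stochastic optimization. For $1$-smooth functions with unit initial gap and unit gradient variance, every algorithm needs $\Omega(\varepsilon^{-4})$ stochastic gradients to reach expected gradient norm $\varepsilon$ in sufficiently high dimension (Arjevani et al., 2023).

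**Corollary 2 (Online $k$-means).** *Freeze the encoder, and let the data have any distribution of diameter at most $1$. Start from any codes in the convex hull of its support. With $T$ and $\alpha$ as in Corollary 1,*
$$\mathbb E\sum_iP^i_\tau|w^i_\tau-c^i_\tau|=\widetilde O\big(k^{3/4}T^{-1/4}\big).$$

**Remark 2.** These bounds concern the gradient at an actual iterate. General nonsmooth theory controls only averages of nearby gradients (Cutkosky et al., 2023), a criterion that accepts duplicated codes. For example, take uniform data on $[0,1]$ and codes $\frac12\pm s$. Swapping the codes reverses the gradient, so the average vanishes, although $|g^1|+|g^2|\to\frac14$ as $s\downarrow0$.

## 4 Encoder drift and mini-batches

Straight-through estimators and adaptive optimizers need not follow $\nabla_\theta F$. The codebook still tracks the centroids if the encoder moves slowly enough.

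**Corollary 3 (Arbitrary encoder updates).** *Under Assumption 1, let $\alpha\le1/32$ and $\alpha T\ge1$. Suppose $\theta_t$ follows any non-anticipating rule with $|\theta_{t+1}-\theta_t|\le\upsilon$, where $0<\upsilon\le\alpha$. Then*
$$\mathbb E\sum_iP^i_\tau|w^i_\tau-c^i_\tau|\lesssim J^9\sqrt{\frac k{\alpha T}+\frac{k\upsilon}\alpha+k^2\alpha}.$$

The last two terms balance at $\alpha=\sqrt{\upsilon/k}$.

For batch size $b$, replace $e^i_t$ and $e^i_tz_t$ in Algorithm 1 by their batch averages. Large batches admit a one-step analysis.

**Proposition 1 (Mini-batches).** *Under Assumptions 1–3, let $p_0$ be uniform and put $\tilde p^i_t=(1-\alpha)p^i_t+\alpha P^i_t+\alpha/b$. Then*
$$\mathbb E\Big[\frac\gamma\alpha|h_\tau|^2+\sum_i\frac{|g^i_\tau|^2}{\tilde p^i_\tau}\Big]\lesssim\frac{F_0+k\log k/b}{\alpha T}+\frac{\gamma B^2}{\alp}+\alpha\sigma^2+\frac kb .$$

This bound vanishes only if the batch size grows. Theorem 2 shows that one sample per step already suffices.

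## 5 Conclusion

EMA codebooks can be trained on the same timescale as the encoder, without stabilization, at the optimal rate in $\varepsilon$. The proof rests on analyzing the usage estimate together with the parameters it rescales.

Several limits remain. The powers of $k$ and of the logarithm are not optimized. The matching lower bound comes from the encoder, so Corollary 2 may not be tight. For straight-through training we obtain tracking, but not stationarity of the reconstruction loss. Finally, stationarity does not exclude dead codes, whose gradient is zero.

# Appendix

## A Preliminary lemmas

Put $\lambda=1-\alpha$, $u^i_t=P^i_t/n^i_t$ and $u_t=\sum_iu^i_t$. Unless indicated otherwise, sums over $i$ range over the codes. We regard $\theta$ as block $0$ of $\xi$, with $n^0_t=1/\gamma$, and define the dual pair of norms
$$\|d\|_t^2=\sum_{i=0}^kn^i_t|d^i|^2,\qquad\|G\|_{t*}^2=\sum_{i=0}^k|G^i|^2/n^i_t .$$
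Thus $\|\mathfrak g_t\|_{t*}^2=\alpha R_t^2$. The codes stay in $\mathcal Z$ by convexity. Since $h$ grows at most linearly in $\theta$, all second moments below are finite.

**Lemma 2 (Majorization).** *For $\epsilon\in(0,1]$ and every displacement $d$,*
$$F(\xi_t+d)\le F_t+\langle\mathfrak g_t,d\rangle+\frac2\epsilon|d^0|^2+\frac{1+\epsilon}2\sum_iP^i_t|d^i|^2 .$$

*Proof.* Keep the labels $I(x)$ of $\xi_t$, which can only increase the new cost. Let $z,z'$ be the old and new encoder outputs. The cost of $x$ changes by
$$\langle z-w^I,z'-z-d^I\rangle+\tfrac12|z'-z-d^I|^2 .$$
Linearizing $z'-z$ in the first term costs at most $\frac12|d^0|^2$. The second term is at most $\frac{1+\epsilon}2|d^I|^2+\frac{1+1/\epsilon}2|d^0|^2$. Smoothness of $\mathcal L$ adds $\frac12|d^0|^2$. Take expectations and use $\frac32+\frac1{2\epsilon}\le\frac2\epsilon$. ∎

We write $\mathcal Q_t(d)=2|d^0|^2+\sum_iP^i_t|d^i|^2$ for the remainder at $\epsilon=1$.

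**Lemma 3 (Usage budget).** *Every code satisfies $1\le n^i_t\le1/\alpha$, $\,n^i_{t+1}\ge\lambda n^i_t$, and*
$$e^i_t/n^i_t\le2\log(n^i_{t+1}/n^i_t)+4\alpha. \tag{2}$$
*Consequently, $\sum_{r\in[s,t)}e^i_r/n^i_r\le2J+4\alpha(t-s)$ and $\sum_{t<T}\mathbb Eu_t\le6kJ\alpha T$.*

*Proof.* We have $0<p^i_t\le1$ and $n^i_{t+1}=\lambda(n^i_t+e^i_t)+\alpha$. Take logarithms, using $\log\lambda\ge-2\alpha$ and $\log(1+y)\ge y/2$ on $[0,1]$. The consequences follow by telescoping, since $\mathbb E_te^i_t=P^i_t$ and $\alpha T\ge1$. ∎

**Lemma 4 (Slow growth).** *We have $F_t\le\mathcal L(\theta_t)+\frac12$ and $\mathbb E_t\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\gamma(1+B^2+\sigma^2)$.*

*Proof.* The first claim follows from the diameter bound. Let $\bar h=\mathbb E_t\hat h_t$. By smoothness and $\gamma\le1$, the expected increase of $\mathcal L$ is at most
$$-\gamma\langle\nabla\mathcal L,\bar h\rangle+\tfrac\gamma2(|\bar h|^2+\sigma^2)\le\tfrac\gamma2\big(|\bar h-\nabla\mathcal L|^2+\sigma^2\big).$$
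Finally, $|\bar h-\nabla\mathcal L|\le1+B$. ∎

*Proof of Lemma 1.* Apply Lemma 2 with $\epsilon=1$ and $d=\xi_{t+1}-\xi_t$. Since $\mathbb E_t|d^i|^2\le P^i_t/(n^i_t)^2$,
$$\mathbb E_tF_{t+1}\le F_t-\alpha R_t^2+\gamma B|h_t|+2\gamma^2\big((|h_t|+B)^2+\sigma^2\big)+\sum_i(u^i_t)^2 .$$
Now use $B|h_t|\le\frac14|h_t|^2+B^2$ and $\gamma\le1/32$. ∎

Summing Lemma 1, with $(u^i_t)^2\le u^i_t$ and Lemma 3, gives
$$\mathbb ER_\tau^2\lesssim\Delta_1+\Delta_2+kJ. \tag{3}$$

## B Sample complexity analysis

### B.1 Key lemmas

The total squared motion at scale $2^j$ is
$$S_j=2^{-j}\sum_{s=0}^{T-2^j}\mathbb E\|\xi_{s+2^j}-\xi_s\|_s^2 .$$
From now on $\epsilon=c_0J^{-3}$, where $c_0\in(0,1]$ is a sufficiently small absolute constant.

**Lemma 5 (Diffusive motion).** *If $2^j\alpha\le\epsilon^2$, then $S_j\lesssim J^5T(2^j\alpha\Delta_1+\Delta_2)$.*

*Proof.* Put $L=2^j$, so that $L\le T$, $j+1\le J$ and $\lambda^L\ge\frac12$. Fix a window $W=[s,t)$ of length $L$. Its dyadic subintervals are those obtained by repeated halving, including $W$ itself. For $i=0,\dots,k$, set
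$$V^i=\sum_{[a,c)\text{ dyadic in }W}n^i_a|\xi^i_c-\xi^i_a|^2 .$$
For $r\in W$, the interval $[r,t)$ is a disjoint union of at most $J$ dyadic subintervals. Each of them has $n^i_a\ge n^i_r/2$. Hence
$$n^i_r|\xi^i_t-\xi^i_r|^2\le2JV^i. \tag{4}$$
Apply Lemma 2 from each $r\in W$ to $t$ and sum:
$$\begin{aligned}\sum_{r\in W}(F_t-F_r)\le{}&\sum_{r\in W}\Big[\langle h_r,\theta_t-\theta_r\rangle+\frac2\epsilon|\theta_t-\theta_r|^2\Big]\\&+\sum_i\sum_{r\in W}\Big[\langle g^i_r,w^i_t-w^i_r\rangle+\frac{1+\epsilon}2P^i_r|w^i_t-w^i_r|^2\Big].\end{aligned}\tag{5}$$

*Step 1: the encoder.* Write $\hat h_r=h_r+\beta_r+\zeta_r$, with $|\beta_r|\le B$ and $\mathbb E_r\zeta_r=0$. Expanding the update gives
$$2\gamma\langle\hat h_r,\theta_t-\theta_r\rangle\le|\theta_t-\theta_{r+1}|^2-|\theta_t-\theta_r|^2,$$
and the right side sums to $-|\theta_t-\theta_s|^2$. Since $\mathbb E\langle\zeta_r,\theta_r-\theta_s\rangle=0$,
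$$-\mathbb E\sum_r\langle\zeta_r,\theta_t-\theta_r\rangle=-\mathbb E\Big\langle\sum_r\zeta_r,\theta_t-\theta_s\Big\rangle\le\frac{\mathbb E|\theta_t-\theta_s|^2}{4\gamma}+\gamma L\sigma^2 .$$
By (4), the bias contributes at most $LB\sqrt{2J\gamma V^0}\le\epsilon JV^0+L^2\gamma B^2/\epsilon$. The quadratic terms contribute at most $4J\gamma LV^0/\epsilon\le4\epsilon JV^0$. So the encoder part of (5) has expectation at most
$$-\frac{\mathbb E|\theta_t-\theta_s|^2}{4\gamma}+5\epsilon J\,\mathbb EV^0+\gamma L\sigma^2+\frac{L^2\gamma B^2}\epsilon .$$

*Step 2: usage cancels curvature.* Fix a code and drop its index. Its part of (5) equals
$$\sum_r\Big[\langle\hat g_r,w_t-w_r\rangle+\frac{e_r}2|w_t-w_r|^2\Big]+\frac\epsilon2\sum_re_r|w_t-w_r|^2+\sum_r\varphi_r(w_t), \tag{6}$$
where
$$\varphi_r(v)=\langle g_r-\hat g_r,v-w_r\rangle+\tfrac{1+\epsilon}2(P_r-e_r)|v-w_r|^2 .$$
Let $N_r=p_r/\alpha$, so that $N_{r+1}=\lambda N_r+e_r$. For every $v$,
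$$2\langle\hat g_r,v-w_r\rangle+e_r|v-w_r|^2\le N_{r+1}|v-w_{r+1}|^2-\lambda N_r|v-w_r|^2 .$$
Indeed, both sides vanish if $e_r=0$. If $e_r=1$, then $N_{r+1}=n_r$ and the right side exceeds the left by $|\hat g_r|^2/n_r$.

Taking $v=w_t$, the first sum in (6) is at most
$$-\frac{N_s}2|w_t-w_s|^2+\frac\alpha2\sum_rN_r|w_t-w_r|^2\le-\frac{n_s}2|w_t-w_s|^2+\frac12\sum_r\frac{e_r}{n_r}+2\epsilon^2JV .$$
Here we used $n_r-1\le N_r\le2n_r$, inequality (4), and $|w_t-w_s|^2\le|w_t-w_s|\le\sum_re_r/n_r$.

By (4) and Lemma 3, the second sum in (6), including its factor $\epsilon/2$, is at most $\epsilon J(2J+4\alpha L)V\le3\epsilon J^2V$.

*Step 3: codebook noise.* We have $\nabla\varphi_r(v)=\mu_r+\nu_rv$, where
$$\nu_r=(1+\epsilon)(P_r-e_r),\qquad\mu_r=g_r-\hat g_r-\nu_rw_r .$$
These are centered versions of variables bounded by $2e_r$ and $3e_r$, respectively. They are therefore martingale differences with $\mathbb E_r(|\mu_r|^2+\nu_r^2)\le13P_r$.

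Let $Z_{a,c}=\sum_{r\in[a,c)}(\mu_r;\nu_r)$. Since $n_{r+1}\ge\lambda n_r$,
$$\mathbb E\frac{|Z_{a,r+1}|^2}{n_{r+1}}\le\frac1\lambda\,\mathbb E\frac{|Z_{a,r}|^2+13P_r}{n_r}.$$
Iterating within $W$ gives
$$\mathbb E\frac{|Z_{a,c}|^2}{n_c}\le26\sum_{r\in[a,c)}\mathbb E\frac{P_r}{n_r}. \tag{7}$$

Put $\Xi_{a,c}=\sum_{r\in[a,c)}\varphi_r(w_c)$, and let $o$ be the midpoint of a dyadic interval $[a,c)$. The function $\sum_{r\in[a,o)}\varphi_r$ is $\sqrt2|Z_{a,o}|$-Lipschitz on $\mathcal Z$. Young's inequality then gives
$$\Xi_{a,c}\le\Xi_{a,o}+\Xi_{o,c}+\epsilon n_o|w_c-w_o|^2+\frac{|Z_{a,o}|^2}{2\epsilon n_o}.$$
At the leaves, $\Xi_{r,r+1}\le3|w_{r+1}-w_r|\le3e_r/n_r$. Unrolling at most $J$ levels and using (7),
$$\mathbb E\sum_r\varphi_r(w_t)\le\epsilon\,\mathbb EV+\frac{16J}\epsilon\sum_r\mathbb E\frac{P_r}{n_r}.$$

*Step 4: summing over windows.* Steps 1–3 give, for an absolute constant $C$,
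$$\begin{aligned}\tfrac14\mathbb E\|\xi_t-\xi_s\|_s^2\le{}&\sum_{r\in W}\mathbb E(F_r-F_t)+C\epsilon J^2\sum_{i=0}^k\mathbb EV^i\\&+\frac{CJ}\epsilon\sum_{r\in W}\mathbb Eu_r+\gamma L\sigma^2+\frac{L^2\gamma B^2}\epsilon .\end{aligned}$$
Sum over $0\le s\le T-L$ and divide by $L$. Since $F\ge0$, the first term contributes at most $\sum_{r<L}\mathbb EF_r$. By Lemma 4, this is at most $L(2H+\gamma B^2T)\le2L\alpha T\Delta_1$.

An interval of length $2^l$ is dyadic in at most $L/2^l$ windows. Using Lemma 3 and enlarging $C$, we obtain
$$\tfrac14S_j\le C\epsilon J^2\sum_{l\le j}S_l+\frac{CJ^2}\epsilon\,T(2^j\alpha\Delta_1+\Delta_2).$$
The same inequality holds at every smaller scale. Apply it at the scale $l\le j$ with the largest $S_l$. If $Cc_0\le1/8$, the sum is absorbed by the left side, which proves the claim. ∎

We next construct the look-back length. Fix $\bar Y\in[1,1/(8\alpha)]$, and put $\vartheta=2kJ/\bar Y$ and $v_t=u_t/\vartheta$. Define backward in time
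$$Y_T=0,\qquad Y_t=\big(\mathbb E_tY_{t+1}+v_t-\tfrac14\big)_+,\qquad\rho_t=\frac1{1+Y_t}.$$
These variables depend only on the history before step $t$, and
$$\mathbb E_tY_{t+1}\le Y_t-v_t+\tfrac14. \tag{8}$$
At time $t$, give each time $s\le t$ the weight $q_{s,t}=\rho_s\prod_{s<r\le t}(1-\rho_r)$. These weights sum to $1-\omega_t$, where $\omega_t=\prod_{r\le t}(1-\rho_r)$ and $\omega_{-1}=1$. Finally, set
$$U_t=\frac1\vartheta\sum_i\frac{\sum_{s\le t}q_{s,t}P^i_s}{n^i_t},\qquad U_{-1}=0 .$$

**Lemma 6 (Memory).** *We have*

- *(a) $Y_t\le\bar Y$;*
- *(b) $\sum_{t<T}\Pr(Y_t>0)\le12\alpha\bar YT$;*
- *(c) $\sum_{t<T}\mathbb E\exp(U_t)\le4T$.*

*Proof.* (a) Let $\Gamma_t=\frac2\vartheta\sum_i\log\frac1{\alpha n^i_t}$, which lies in $[0,\bar Y]$. By (2),
$$\mathbb E_t\Gamma_{t+1}+v_t\le\Gamma_t+4k\alpha/\vartheta\le\Gamma_t+\tfrac14 .$$
Backward induction gives $Y_t\le\Gamma_t$.

(b) By definition, $Y_t\le\mathbb E_tY_{t+1}+v_t-\frac14\mathbf 1\{Y_t>0\}$. Sum the expectations and apply Lemma 3:
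$$\sum_{t<T}\Pr(Y_t>0)\le4\sum_{t<T}\mathbb Ev_t\le24kJ\alpha T/\vartheta=12\alpha\bar YT .$$

(c) Put $\tilde Y_t=Y_t/\lambda$. By (a), $\tilde Y_t\le Y_t+\frac14$. The recursion for the weights, together with $n^i_t\ge\lambda n^i_{t-1}$, gives $(1+Y_t)U_t\le\tilde Y_tU_{t-1}+v_t$. Therefore $\tilde Y_t(U_t-U_{t-1})\le v_t-\frac34U_t$. By convexity of the exponential,
$$\tilde Y_t\exp(U_t)\le\tilde Y_t\exp(U_{t-1})+(v_t-\tfrac34U_t)\exp(U_t).$$
By (8), $\mathbb E_t\tilde Y_{t+1}\le\tilde Y_t-v_t+\frac12$. The two terms in $v_t$ cancel, leaving
$$\begin{aligned}\mathbb E_t[\tilde Y_{t+1}\exp(U_t)]&\le\tilde Y_t\exp(U_{t-1})+(\tfrac12-\tfrac34U_t)\exp(U_t)\\&\le\tilde Y_t\exp(U_{t-1})+3-\exp(U_t).\end{aligned}$$
Sum over $t<T$ and use $\tilde Y_0\le2\bar Y\le T$. ∎

**Lemma 7 (Descent with memory).** *Let $D_t=\sum_{s<t}q_{s,t-1}\mathcal Q_s(\xi_t-\xi_s)$. Then*
$$\sum_{t<T}\mathbb E\big[\|\mathfrak g_t\|_{t*}^2\,;\ Y_t=0\big]\le2\,\mathbb E\sum_{t\le T}\rho_tD_t+4\alpha T\Delta_1 .$$

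*Proof.* Define an affine model and its slope by
$$\Lambda_t(\xi)=\sum_{s\le t}q_{s,t}\big[F_s+\langle\mathfrak g_s,\xi-\xi_s\rangle\big],\qquad G_t=\sum_{s\le t}q_{s,t}\mathfrak g_s,$$
with $\Lambda_{-1}=0$ and $G_{-1}=0$. Averaging Lemma 2 with the weights $q_{s,t-1}$ gives
$$F_t\le\Lambda_{t-1}(\xi_t)+D_t+\omega_{t-1}F_t. \tag{9}$$
Since $\Lambda_t(\xi_t)=(1-\rho_t)\Lambda_{t-1}(\xi_t)+\rho_tF_t$, it follows that
$$\Lambda_t(\xi_t)\le\Lambda_{t-1}(\xi_t)+\rho_t(D_t+\omega_{t-1}F_t). \tag{10}$$
The model $\Lambda_t$ is determined before $x_t$ is drawn. Applying Young's inequality to the bias,
$$\mathbb E_t\Lambda_t(\xi_{t+1})\le\Lambda_t(\xi_t)-\langle G_t,\mathfrak g_t\rangle_{t*}+\tfrac14\|G_t\|_{t*}^2+\gamma B^2. \tag{11}$$
The identity $\mathfrak g_t=G_t+Y_t(G_t-G_{t-1})$ yields
$$\langle G_t,\mathfrak g_t\rangle_{t*}\ge\|G_t\|_{t*}^2+\frac{Y_t}2\big(\|G_t\|_{t*}^2-\|G_{t-1}\|_{t*}^2\big). \tag{12}$$
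By Lemma 3, inequality (8) and Lemma 6(a),
$$\mathbb E_t\big[Y_{t+1}\|G_t\|_{(t+1)*}^2\big]\le\frac{\mathbb E_tY_{t+1}}\lambda\|G_t\|_{t*}^2\le(Y_t+\tfrac12)\|G_t\|_{t*}^2. \tag{13}$$

Combining (10)–(13), the potential $\Phi_t=\Lambda_{t-1}(\xi_t)+\frac{Y_t}2\|G_{t-1}\|_{t*}^2$ satisfies
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac12\|G_t\|_{t*}^2+\rho_t(D_t+\omega_{t-1}F_t)+\gamma B^2 .$$
We have $\Phi_0=0$. Since $\rho_T=1$ and $F_T\ge0$, inequality (9) gives $\Phi_T\ge-\rho_T(D_T+\omega_{T-1}F_T)$. Hence
$$\tfrac12\sum_{t<T}\mathbb E\|G_t\|_{t*}^2\le\mathbb E\sum_{t\le T}\rho_tD_t+\mathbb E\sum_{t\le T}(\omega_{t-1}-\omega_t)F_t+\gamma B^2T .$$

By summation by parts and Lemma 4, the middle term is at most
$$\tfrac12+\mathcal L(\theta_0)+\gamma(1+B^2+\sigma^2)\,\mathbb E\sum_{t<T}\omega_t .$$
Lemma 6(a) gives $\sum_t\omega_t\le2\bar Y\le1/\alpha$, so this is at most $2H+\gamma B^2T$. Finally, $G_t=\mathfrak g_t$ whenever $Y_t=0$. ∎

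### B.2 Proof of Theorem 1

Set $\bar Y=\delta\epsilon^2/(40\alpha J)$. If $\bar Y<1$, then $kJ\lesssim J^8\Delta_2/\delta$, and (3) proves the theorem with $\mathcal E_\delta=\emptyset$. This case includes every $\delta\le\alpha$.

Suppose $\bar Y\ge1$, and take $\mathcal E_\delta=\{Y_\tau>0\}$. Lemma 6(b) gives $\Pr(\mathcal E_\delta)\le\delta$. Let $L_*=2^{j_*}$ be the power of two in $[20J\bar Y,40J\bar Y)$. Then $\alpha L_*\le\epsilon^2$, so Lemma 5 applies to every $j\le j_*$.

Put $\pi_{s,t}=\rho_tq_{s,t-1}=q_{s,t-1}-q_{s,t}$. By Lemma 7, it remains to bound the expectation of
$$\sum_{t\le T}\rho_tD_t=\sum_{s<t\le T}\pi_{s,t}\,\mathcal Q_s(\xi_t-\xi_s).$$

*Long lags.* Suppose $\ell=t-s>L_*$. Lemma 6(a) gives $\pi_{s,t}\le\exp(-(\ell-1)/(2\bar Y))$, and Cauchy–Schwarz gives
$$\mathcal Q_s(\xi_t-\xi_s)\le2\ell\sum_{r\in[s,t)}\|\xi_{r+1}-\xi_r\|_r^2 .$$
Since $\bar Y\le1/\alpha$ and $\vartheta\ge\alpha$, the expected contribution of these pairs is at most
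$$2S_0\sum_{\ell>L_*}\ell^2\exp\Big(-\frac{\ell-1}{2\bar Y}\Big)\lesssim\exp(-5J)\,\bar Y^3S_0\le\vartheta S_0 .$$

*Short lags.* For a shift $a\in[0,L_*)$, consider the grid of intervals $[r,r+2^j)$ with $j\le j_*$ and $r\equiv a\pmod{2^j}$. Every $[s,t)$ of length at most $L_*$ is a disjoint union of at most $2J$ grid intervals. Apply Cauchy–Schwarz and average over $a$:
$$\mathcal Q_s(\xi_t-\xi_s)\le2J\sum_{j\le j_*}2^{-j}\sum_{r=s}^{t-2^j}\mathcal Q_s(\xi_{r+2^j}-\xi_r).$$

Fix $r$ and $j$, and write $d=\xi_{r+2^j}-\xi_r$. For $s\le r$ we have $\sum_{t>r}\pi_{s,t}=q_{s,r}$. Therefore
$$\begin{aligned}\sum_{s\le r<t}\pi_{s,t}\mathcal Q_s(d)&\le2|d^0|^2+\vartheta U_r\sum_in^i_r|d^i|^2\\&\le2J\vartheta\|d\|_r^2+\vartheta k\alpha\exp(U_r).\end{aligned}$$
The last step uses $\gamma\le\vartheta$, $\,U_r\le2J+\alpha^2\exp(U_r)$, and $\sum_in^i_r|d^i|^2\le k/\alpha$. By Lemma 6(c), the expected contribution of short lags is at most
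$$2J\sum_{j\le j_*}\big(2J\vartheta S_j+4\vartheta k\alpha T\big).$$

*Combining the bounds.* Lemma 5 and $k\alpha\le\Delta_2$ now give
$$\mathbb E\sum_{t\le T}\rho_tD_t\lesssim J^8\vartheta T(L_*\alpha\Delta_1+\Delta_2).$$
Our choices satisfy $\vartheta L_*\le80kJ^2$ and $\vartheta\lesssim k\alpha J^8/\delta$. Substitute into Lemma 7 and divide by $\alpha T$. ∎

### B.3 Proof of Theorem 2 and the corollaries

Let $A_0$ be the whole probability space, and let $A_l=\mathcal E_{2^{-l}}$ for $1\le l\le J$. Since $A_J$ is empty, the sets $A_{l-1}\setminus A_l$ cover the space. Cauchy–Schwarz and Theorem 1 give
$$\mathbb ER_\tau\lesssim J^8\sqrt k\sum_{l=1}^J\sqrt{2^{1-l}(\Delta_1+2^l\Delta_2)}\lesssim J^9\sqrt{k(\Delta_1+\Delta_2)} .$$
This proves Theorem 2.

For Corollary 1, both $\Delta_1$ and $\Delta_2$ are at most $H\sqrt{k/T}$.

For Corollary 2, take $\mathcal L=0$ and an encoder independent of $\theta$, so that $H=1$. Then apply (1), noting that $k\alpha\le1$.

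For Corollary 3, take $\mathcal L=0$, $\gamma=\upsilon$ and $\hat h_t=(\theta_t-\theta_{t+1})/\upsilon$. Since $|h_t|\le1$ and $|\hat h_t|\le1$, Assumption 2 holds with $B=2$ and $\sigma=1$. If $k\alpha\le1$, apply Theorem 2 and (1). Otherwise the claim is immediate, because its left side is at most $1$. ∎

## C Proof of Proposition 1

Apply Lemma 2 with parameter $\frac12$ to one update. As in Lemma 1, the encoder contributes at most $-\frac\gamma2|h_t|^2+2\gamma B^2+4\gamma^2\sigma^2$.

Fix a code and drop its index. Let $M\sim\mathrm{Bin}(b,P)$ be its number of samples, and put $N=bp/\alpha$. The code moves a fraction $\eta=M/(\lambda N+M)$ of the way to its batch mean. Given the labels and $M\ge1$, this mean has expectation $c$ and variance at most $1/M$. Since $\eta\le1$, the code contributes at most
$$-\tfrac14P|w-c|^2\,\mathbb E_t\eta+P\,\mathbb E_t\frac{\mathbf 1\{M\ge1\}}{\lambda N+M}.$$

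Let $M'\sim\mathrm{Bin}(b-1,P)$ count the code's samples among the first $b-1$ of the batch. By exchangeability,
$$\mathbb E_t\eta=bP\,\mathbb E_t\frac1{\lambda N+1+M'} .$$
Jensen's inequality gives $\mathbb E_t\eta\ge\alpha P/\tilde p$. Moreover, $1+M'\le2M$ whenever $M\ge1$. The code's contribution is therefore at most
$$-\frac{\alpha|g|^2}{4\tilde p}+\frac2b\,\mathbb E_t\eta .$$

Finally, $\eta_t=1-\lambda p_t/p_{t+1}\le\log\big(p_{t+1}/(\lambda p_t)\big)$, so $\sum_{t<T}\eta_t\le2\alpha T+\log k$. Sum over codes and times, use $F_T\ge0$, and divide by $\alpha T$. ∎
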